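# Sensing Range and Delay in Downwash-Coupled Swarms: Sharp Limits for Identical Linear Time-Invariant Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far communication-free compensation of aerodynamic interactions can go under a transport delay $\tau$. We study a linearized vertical column of multirotors with downward coupling of finite depth, nonnegative damping, and open-loop growth rate $\gamma>0$. All robots run the same linear time-invariant controller, of arbitrary order, and must keep the worst-case tracking error bounded independently of the swarm size. We prove that the least number of robots that each must sense above itself is $(1+o(1))\frac{v}{2\gamma}e^{\gamma\tau}$ as $\tau\to\infty$, where $v$ is the largest group velocity of a fastest-growing wave. The tolerable delay is therefore logarithmic in the sensing range. Over all finite ranges, the best disturbance gain is doubly exponential, namely $\exp(\Theta(e^{\gamma\tau/2}))$. Heterogeneity can remove both obstructions. For nearest-neighbor coupling with positive stiffness, two controller types that sense a single neighbor achieve gain $\exp(O(\tau\log\tau))$.

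## I. Introduction

Dense aerial formations place multirotors in each other's wakes. When a vehicle drifts from its position, it changes the force on the vehicles below, whose motion affects those further down. Keeping a large formation safe requires stopping this cascade, preferably with on-board sensing alone.

Neural-Swarm2, by Shi, Hönig, Shi, Yue, and Chung [1], gives an architecture for this task. Each robot observes the neighbors in a bounded interaction volume, predicts their aerodynamic effect, and cancels it. Robots of one type share an index-free model, and no messages are exchanged. The stability analysis in [1] treats a first-order motor lag, and the authors note that their compensation also handles transport delays, following [2]. They leave a theory of generalization to larger swarms open.

In this paper, we ask what this architecture could achieve with a perfect model and unlimited computation. We consider the linearization about a hovering column and optimize over all identical linear time-invariant (LTI) controllers. The coupling acts downward, has finite depth and nonnegative damping, and amplifies some waves at a rate $\gamma>0$.

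From a sensing perspective, we find the minimal range for a size-independent error bound, including its leading constant (Theorems 4 and 6):
$$
r^*(\tau)=(1+o(1))\,\frac{v}{2\gamma}\,e^{\gamma\tau},\qquad \tau\to\infty .
$$
The dominant wave crosses only about $v\tau$ robots during one delay, so one might expect a range linear in $\tau$. The required range is instead proportional to the factor by which that wave grows.

From a tracking perspective, we show that additional sensing does not make identical controllers accurate. The smallest disturbance gain over all finite ranges satisfies $\log M^*(\tau)=\Theta(e^{\gamma\tau/2})$ (Theorems 8 and 9).

Finally, we show that both limits depend on the controllers being identical. For nearest-neighbor coupling with positive stiffness, give a second controller to one robot in every $O(\tau)$. Range one then suffices for every delay, and the logarithm of the gain is $O(\tau\log\tau)$ (Theorem 10).

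## II. Related Work

Error growth along vehicle chains is studied as string stability [3]. Seiler, Pant, and Hedrick [4] showed that identical LTI controllers using only the distance to the predecessor amplify disturbances. Middleton and Braslavsky [5] extended this to classes of controllers with limited communication range. Those obstructions arise from the need to follow other vehicles using relative information. Our robots also measure absolute positions, so without delay they could cancel the coupling exactly. For a particular family of platoon controllers, sensing more predecessors reduces the required time headway in inverse proportion to their number [6]. We optimize over all LTI controllers for a physically coupled plant and find a logarithmic benefit.

Optimal controllers for spatially invariant systems have decaying spatial kernels under suitable assumptions [7]. Ballotta et al. [8] study how delays affect optimal proportional feedback in that setting. System level synthesis gives local implementations in which the agents exchange disturbance estimates [9], [10], which our architecture excludes. We are not aware of an earlier exponential lower bound on the sensing range in terms of the delay.

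The benefit of heterogeneous control is known from mistuning [11]. The closest result to Theorem 10 is due to Pates [12], who removes the amplification in predecessor following by varying the controllers along the platoon. We use the same principle, that a product of different transfer functions can be small when no single factor is. Our addition is a construction with two types, an arbitrary transport delay, and a quantitative gain bound.

Several of our tools are classical. Viewing a delay as an interpolation constraint rests on Sarason's theory [13]. Our positivity test is related to the criterion for unitary $\rho$-dilations [14], and the cutoff in Lemma 5 imitates the solution of a rank-one Nehari problem [15]. Taking logarithms to construct zero-free interpolants is familiar from strong stabilization [16].

## III. Problem Statement

We first give the dynamics of the column. We then define the controllers and the performance metric, and finally the two constants that govern our results.

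### A. Column Dynamics

Number $N$ robots of unit mass from top to bottom, and let $x_i$ be the vertical tracking error of robot $i$. As in [1], the interaction force depends on relative positions and velocities. We assume that it comes from the $q$ robots directly above. Linearizing about equally spaced hover gives
$$
\ddot x_i=\sum_{j=1}^q\big[\kappa_j(x_{i-j}-x_i)+\beta_j(\dot x_{i-j}-\dot x_i)\big]+u_i(t-\tau)+w_i, \tag{1}
$$
where $u_i$ is the commanded force, $w_i$ is a disturbance, and $\tau>0$. The column starts at rest, and all signals vanish for $t<0$. We set $x_i=0$ for $i\notin\{1,\dots,N\}$.

### B. Communication-Free Controllers

Put $y_i=\ddot x_i+2\dot x_i+x_i$. Position, velocity, and acceleration are all convolutions of $y_i$ with finite measures, so this one signal represents all three measurements.

**Definition 1.** A *homogeneous controller of range $r\ge q$* has the form
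$$
u_i=-\sum_{j=-r'}^{r}\mu_j*y_{i-j}. \tag{2}
$$
Here $r'\ge0$ is any finite number of robots sensed below. Each $\mu_j$ is a real measure on $[0,\infty)$ with $\int e^{-\sigma t}\,d|\mu_j|<\infty$ for some $\sigma$.

This class includes integral action, linearized force compensation, disturbance observers, predictors, and unstable controllers. A motor lag can be absorbed into the $\mu_j$, so our lower bounds cover it. Our constructions are for (1), where the lag is regarded as cancelled.

We use the worst-case metric of [1], normalized by the disturbance:
$$
M=\sup_N\ \sup_{|w_i(t)|\le1}\ \sup_{i,t}|x_i(t)|. \tag{3}
$$
A controller is *scalable* if $M<\infty$. Let $r^*(\tau)$ be the least range of a scalable homogeneous controller. Let $M^*(\tau)$ be the infimum of $M$ over homogeneous controllers of all finite ranges.

### C. Growth Rate and Group Velocity

Let $z$ denote the shift $x_i\mapsto x_{i-1}$. The open-loop symbol is
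$$
a(s,z)=s^2+s\sum_{j=1}^q\beta_j(1-z^j)+\sum_{j=1}^q\kappa_j(1-z^j).
$$
Let $\lambda_1(z),\lambda_2(z)$ be its roots in $s$, and let $\alpha(z)$ be their largest real part. Put $\gamma=\max_{|z|=1}\alpha(z)$, and let $Z$ be the set of maximizers.

**Assumption 1.** The $\kappa_j$ are real, all $\beta_j\ge0$, and $\gamma>0$.

We make this assumption throughout. The condition $\gamma>0$ holds whenever $\sum_j j\kappa_j\ne0$, because the roots at $z=e^{\mathrm i\theta}$ are $\pm(\mathrm i\theta\sum_j j\kappa_j)^{1/2}+O(\theta)$.

**Lemma 1.** *(i) We have $\alpha\le\gamma$ on $|z|\le1$. Near each $z_0\in Z$, the root $\lambda(z)$ of largest real part is simple and analytic, and $z_0\lambda'(z_0)$ is real and positive. The other root at $z_0$ has negative real part.*

*(ii) Define the group velocity $v=\max_{z\in Z}z\lambda'(z)$. For each $\varepsilon>0$ there is $\delta_0>0$ such that $\alpha(z)\le\gamma+(v+\varepsilon)\delta$ whenever $0\le\delta\le\delta_0$ and $|z|\le e^\delta$.*

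*Proof.* On the closed unit disk, $\operatorname{Re}(\lambda_1+\lambda_2)\le0$. Wherever $\alpha>0$, it is therefore the real part of a simple root, and the other root has negative real part. Hence $\max\{\alpha,0\}$ is continuous on the closed disk and subharmonic inside. It is nonconstant because $\alpha(1)=0$, so $\alpha<\gamma$ inside. At $z_0$ the tangential derivative vanishes, which makes $z_0\lambda'(z_0)$ real. This number is the outward derivative of $\alpha$, and it is positive by Hopf's lemma.

For (ii), we have $\operatorname{Re}(z\lambda')<v+\varepsilon$ in a neighborhood of $Z$, where we integrate along rays. On the rest of the circle, $\alpha$ is bounded away from $\gamma$, and continuity suffices. ∎

**Example 1 (position-dependent downwash).** Take $q=1$, $\beta_1=0$, and $\kappa_1=\kappa>0$, which describes a downward force that weakens with distance. Then $\lambda^2=\kappa(z-1)$. For $|z|=1$ and $d=|z-1|/2$, we have $\alpha^2=\kappa(d-d^2)$. The maximum is at $z=e^{\pm\mathrm i\pi/3}$, and $\gamma=v=\sqrt\kappa/2$.

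Below, $c$, $C$, and implied constants depend only on the coefficients of (1), and in Sec. V-B also on $\varepsilon$. Asymptotic statements refer to $\tau\to\infty$.

## IV. Structure of Scalable Controllers

In this section, we express the delay as an algebraic constraint. We then show that scalability forces a polynomial of degree at most $r$ to have no zeros in the unit disk.

### A. Delay as a Congruence

A hat denotes the Laplace transform, and $\mathbb C_+=\{\operatorname{Re}s>0\}$. Let $\mathcal A_\sigma$ be the Banach algebra of series
$$
X(s,z)=\sum_{k\in\mathbb Z}\hat\nu_k(s)z^k,\qquad \|X\|_\sigma=\sum_k\int_{[0,\infty)}e^{-\sigma t}\,d|\nu_k|<\infty,
$$
and put $\mathcal A=\bigcup_{\sigma\ge0}\mathcal A_\sigma$. We call the measures $\nu_k$ the kernels of $X$.

Write $X\equiv Y$ if the kernels agree on $[0,\tau)$. By causality, this relation respects sums, products, and norm-convergent power series. If the kernels of $X$ have no atom at $0$, then $\|X\|_\sigma\to0$ as $\sigma\to\infty$. In that case $1+X$ has an inverse and a logarithm in $\mathcal A$.

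Put $A=a/(s+1)^2$. Frullani's integral gives
$$
\log A=-\hat\ell,\qquad \ell(t,z)=\frac{e^{\lambda_1t}+e^{\lambda_2t}-2e^{-t}}{t}. \tag{4}
$$
The function $\ell$ is entire in $(t,z)$ and real for real arguments. For $z$ in a fixed disk and any $\Gamma\ge\max\{\alpha(z),0\}$,
$$
|\partial_t^m\ell(t,z)|\le \frac{Ce^{\Gamma t}}{1+t},\qquad t\ge0,\quad m=0,1,2. \tag{5}
$$

**Lemma 2.** *Controllers (2) correspond bijectively to elements $F=\sum_{j=-r'}^rF_j(s)z^j$ of $\mathcal A$ with real kernels and $F\equiv A$. The response*
$$
S=\frac1{(s+1)^2F}
$$
*satisfies $S\equiv1/a$ and $\|S\|_0\le M$. If $r'=0$, then $\|S\|_0=M$.*

*Proof.* The correspondence is $F=A+e^{-s\tau}\sum_j\hat\mu_jz^j$, and $F\equiv A$ gives $S\equiv1/a$. On the doubly infinite column, the closed loop is $Fy=w$. Thus $x=Sw$, and its worst-case gain is $\|S\|_0$.

Choose $\sigma$ with $\|1-F\|_\sigma<1/2$. Both the finite and the infinite columns are solved by Neumann series, which converge uniformly in $N$ on bounded time intervals. At a given robot, each fixed term is the same for both columns once the ends are far enough away. Hence $\|S\|_0\le M$. If $r'=0$, a finite column is a restriction of the infinite one with $w_i=0$ for $i\le0$, which gives equality. ∎

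### B. Zero-Free Factorization

**Lemma 3.** *For a scalable controller, there are polynomials $P(s,\cdot)$ and $Q(s,\cdot)$, of degrees at most $r$ and $r'$, with coefficients analytic on $\mathbb C_+$ and the following properties.*

*(i) They equal $1$ at $z=0$ and have no zeros in $|z|\le1$.*

*(ii) The product $S(s,z)P(s,z)Q(s,1/z)$ does not depend on $z$ for $|z|=1$.*

*(iii) Their logarithms, normalized to vanish at $z=0$, belong to $\mathcal A$ and satisfy*
$$
\log P\equiv\log A(s,z)-\log A(s,0),\qquad \log Q\equiv0 .
$$

*Proof.* By Lemma 2, the coefficients $S_k(s)$ of $S$ are analytic on $\mathbb C_+$. For large $\operatorname{Re}s$,
$$
\sum_{j=-r'}^rF_j(s)S_{k-j}(s)=\frac{\delta_{k0}}{(s+1)^2},\qquad k\in\mathbb Z. \tag{6}
$$
For such $s$, the functions $z^jS(s,z)$ are linearly independent on the circle. Some maximal minor of (6) is thus a nonzero analytic function. Let $E\subset\mathbb C_+$ be its discrete zero set. Cramer's rule extends the $F_j$ to the connected set $\mathbb C_+\setminus E$, and (6) holds there by the identity theorem.

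For $s\notin E$, it follows that $F(s,\cdot)$ has no zero on the circle. Its winding number is constant in $s$, and it is zero because $F$ is close to $1$ for large $\operatorname{Re}s$. So $z^{r'}F$ has exactly $r'$ zeros inside the disk and at most $r$ outside. Consequently,
$$
F=F_\circ(s)\prod_{j=1}^r(1-\zeta_jz)\prod_{j=1}^{r'}(1-\zeta_j'/z),\qquad |\zeta_j|,|\zeta'_j|<1, \tag{7}
$$
where some $\zeta_j,\zeta_j'$ may be zero. Call the two products $P(s,z)$ and $Q(s,1/z)$.

Up to sign, the power sums of the $\zeta_j$ and of the $\zeta'_j$ are Fourier coefficients of $z\partial_zF/F$. They are therefore analytic off $E$. By Newton's identities, so are the coefficients of $P$ and $Q$. These coefficients are bounded, so they extend across $E$. Property (ii) follows from (7) and continuity.

It remains to check (i) at $s_0\in E$. Suppose that $P(s_0,z_0)=0$ with $|z_0|\le1$. Choose a small closed disk about $s_0$ that contains no other point of $E$. By Rouché's theorem, $P(\cdot,z)$ has a zero in this disk for every $z$ near $z_0$. If $|z|\le1$, that zero must be $s_0$. Then $P(s_0,\cdot)$ has infinitely many zeros, contradicting $P(s_0,0)=1$. The same argument applies to $Q$.

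Finally, for large $\operatorname{Re}s$, equation (7) identifies $\log P(s,z)$ and $\log Q(s,1/z)$ with the positive and negative powers of $z$ in $\log F$. Since $\log F\equiv\log A$, property (iii) follows. ∎

## V. Minimal Sensing Range

### A. Lower Bound

Each factor of $P$ contributes at least $-1/2$ to the real part of $-z\partial_zP/P$. The delay fixes the first $\tau$ time units of the kernel of this function. Comparing these two facts bounds the number of factors. Define
$$
g(t,z)=z\partial_z\ell(t,z),
$$
which is the kernel of $-z\partial_za/a$.

**Theorem 4.** *Suppose that a homogeneous controller of range $r$ is scalable. For every $|z|\le1$ and every complex $f\in L^2(0,\tau)$,*
$$
r\|f\|^2+2\operatorname{Re}\langle g(\cdot,z)*f,f\rangle\ge0, \tag{8}
$$
*with norm and inner product taken on $(0,\tau)$. In particular, whatever the value of $r'$,*
$$
r\ge\frac{v}{2\gamma}e^{\gamma\tau}-C(1+\tau).
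$$

*Proof.* Fix $|z|<1$. By Lemma 3(i),
$$
\Psi(s)=-\frac{z\partial_zP}{P}=\sum_{j=1}^r\frac{\zeta_jz}{1-\zeta_jz}
$$
is bounded and analytic on $\mathbb C_+$, and $\operatorname{Re}\Psi\ge-r/2$. By Lemma 3(iii), its kernel equals $g(\cdot,z)$ on $[0,\tau)$. Extend $f$ by zero. Then $\Psi\hat f$ is the transform of an $L^2$ function that equals $g*f$ on $(0,\tau)$. Plancherel's theorem gives
$$
\operatorname{Re}\langle g*f,f\rangle=\frac1{2\pi}\int\operatorname{Re}\Psi(\mathrm i\omega)\,|\hat f(\mathrm i\omega)|^2\,d\omega\ge-\frac r2\|f\|^2 .
$$
This proves (8), which extends to $|z|=1$ by continuity of $g$.

Now choose $z_0\in Z$ attaining $v$, and write $\lambda=\lambda(z_0)$. Lemma 1 and (4) give $g(t,z_0)=ve^{\lambda t}+O(1)$. Let
$$
f_1=\sqrt{2\gamma}\,e^{-\bar\lambda t}\,\mathbf 1_{(0,\tau/2)},\qquad f_2=\sqrt{2\gamma}\,e^{\lambda(t-\tau)}\,\mathbf 1_{(\tau/2,\tau)} .
$$
These functions are orthogonal and have norm at most one. Causality gives $\langle g*f_2,f_1\rangle=0$.

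In $\langle g*f_1,f_1\rangle$ and $\langle g*f_2,f_2\rangle$, the integrands at times $t'<t$ are bounded by $Ce^{-2\gamma t'}$ and $Ce^{2\gamma(t-\tau)}$, respectively. Both terms are therefore at most $C\tau$ in modulus. Direct integration gives
$$
\langle g*f_1,f_2\rangle=\frac{v}{2\gamma}e^{\lambda\tau}(1-e^{-\gamma\tau})^2+O(1).
$$
Apply (8) to $f=f_1+e^{\mathrm i\theta}f_2$, with $\theta$ chosen to make the cross term real and nonpositive. Since $\|f\|^2\le2$, the bound follows. ∎

Inequality (8) also gives explicit limits at small ranges.

**Example 2 (one neighbor above).** In Example 1, range one requires $\tau\sqrt\kappa\le\pi/\sqrt2$. To see this, rescale time so that $\kappa=1$, and let $T$ be convolution with $\sin t$. For $z=1$ and $f=\varphi-T\varphi$, we have $g*f=T\varphi$. Thus (8) with $r=1$ says $\|T\varphi\|\le\|\varphi\|$.

Take $\varphi=1+\cos(\sqrt2t)$ on $[0,\pi/\sqrt2]$ and zero afterwards. On that interval $T\varphi=1-\cos(\sqrt2t)$, which already has the norm of $\varphi$. Since $T\varphi$ is continuous and equals $2$ at the endpoint, any longer delay violates the inequality.

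### B. A Matching Controller

We build $F$ from the $n$-th power of a function that is congruent to $A^{1/n}$ and has no zeros. The leading constant depends on how its kernel is continued past time $\tau$.

Fix $\varepsilon\in(0,1)$. Choose $\delta\in(0,\delta_0]$ as in Lemma 1, small enough that $\operatorname{Re}(\lambda_1+\lambda_2)\le\gamma/2$ for $|z|\le e^\delta$. Define
$$
\chi=\mathbf 1_{[0,\tau)}-\frac{\tau}{2\gamma}\,\mathbf 1_{[\tau,\tau+1/\tau)},\qquad \Gamma(z)=\max\{\alpha(z),\gamma\}.
$$

**Lemma 5.** *Uniformly for $\operatorname{Re}s\ge0$ and $|z|\le e^\delta$,*
$$
|\widehat{\chi\ell}(s,z)|\le(1+o(1))\,\frac{e^{\Gamma(z)\tau}}{2\gamma\tau}.
$$

*Proof.* By the maximum principle, we may take $\operatorname{Re}s=0$. If $\alpha(z)\le\gamma-\tau^{-1/2}$, then (5) gives $\int|\chi\ell|\le Ce^{\gamma\tau-\sqrt\tau}$, which suffices.

Otherwise, for large $\tau$, one root $\lambda$ has real part $\alpha>\gamma/2$ and the other has negative real part. The difference $|\ell-e^{\lambda t}/\tau|$ is at most $Ce^{\alpha\tau/2}$ for $t\le\tau/2$. For $t\ge\tau/2$, it is at most $2e^{\alpha t}|t-\tau|/\tau^2+6/\tau$. Hence
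$$
\int|\chi|\,|\ell-e^{\lambda t}/\tau|\,dt=O(e^{\alpha\tau}/\tau^2).
$$
With $\xi=\lambda-s$, we have
$$
\int\chi(t)e^{\xi t}\,dt=e^{\xi\tau}\Big(\frac1\xi-m\Big)-\frac1\xi,\qquad m=\frac\tau{2\gamma}\int_0^{1/\tau}e^{\xi t}\,dt .
$$
Since $|\xi|>\gamma/2$, it is enough to show $|1/\xi-m|\le(1+o(1))/(2\gamma)$.

For $|\xi|>\sqrt\tau$, this follows from $|m|\le e^{\alpha/\tau}/(2\gamma)$. For $|\xi|\le\sqrt\tau$, we have $m=1/(2\gamma)+O(\tau^{-1/2})$ and
$$
\Big|\frac1\xi-\frac1{2\gamma}\Big|^2=\frac1{4\gamma^2}\Big(1+\frac{4\gamma(\gamma-\alpha)}{|\xi|^2}\Big)\le\frac{1+o(1)}{4\gamma^2}. \qquad ∎
$$

We will use the Wiener–Gelfand inversion theorem [17] in the following form. Suppose that $X\in\mathcal A_0$ has $L^1$ kernels and only nonnegative powers of $z$. If $1+X$ has no zero on $\{\operatorname{Re}s\ge0,\ |z|\le1\}$, then $(1+X)^{-1}\in\mathcal A_0$.

**Theorem 6.** *Under Assumption 1,*
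$$
r^*(\tau)=(1+o(1))\,\frac{v}{2\gamma}\,e^{\gamma\tau}.
$$
*This range is attained asymptotically with $r'=0$.*

*Proof.* Theorem 4 gives the lower bound. For the upper bound, put
$$
n=\Big\lceil\frac{(1+\varepsilon)e^{\gamma\tau}}{2\gamma\tau}\Big\rceil,\qquad r=\lceil(v+2\varepsilon)\tau n\rceil .
$$
By (4), $A^{1/n}=1-\hat h/n$, where
$$
h=\sum_{k\ge1}\frac{(-1/n)^{k-1}}{k!}\,\ell^{*k}.
$$
Let $\sigma=\Gamma(z)+\gamma/2$. By (5), $e^{-\sigma t}\ell$ has bounded $L^1$ and $L^\infty$ norms, so $|\ell^{*k}|\le C^ke^{\sigma t}$. Thus $|h-\ell|\le Ce^{\sigma t}/n$, and
$$
\int|\chi|\,|h-\ell|\,dt\le Ce^{\sigma\tau}/n=o(e^{\Gamma(z)\tau}/\tau).
$$

Set $U=\widehat{\chi h}/n$. It is entire in $z$, belongs to $\mathcal A_0$, and has real $L^1$ kernels. Moreover, $(1-U)^n\equiv A$. Since $1/(1+\varepsilon)<1-\varepsilon/2$, Lemmas 1 and 5 give, for large $\tau$ and $\operatorname{Re}s\ge0$,
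$$
|U|\le1-\varepsilon/2\quad(|z|\le1),\qquad |U|\le e^{(v+\varepsilon)\delta\tau}\quad(|z|=e^\delta). \tag{9}
$$

Let $F$ be the Taylor polynomial of degree $r$ in $z$ of $(1-U)^n$. Congruence holds coefficient by coefficient, and $A$ has degree at most $q\le r$. Hence $F\equiv A$.

By Cauchy's estimate and (9), the coefficient of $z^k$ in $(1-U)^n$ has modulus at most $(2e^{(v+\varepsilon)\delta\tau})^ne^{-\delta k}$. For $|z|\le1$ and large $\tau$, it follows that
$$
|F-(1-U)^n|\le\frac{(2e^{-\varepsilon\delta\tau})^n}{e^\delta-1}<(\varepsilon/2)^n\le|1-U|^n .
$$
So $F$ has no zero on $\{\operatorname{Re}s\ge0,\ |z|\le1\}$. The inversion theorem gives $1/F\in\mathcal A_0$, and the controller is scalable by Lemma 2. Its range is
$$
r=(1+o(1))(1+\varepsilon)(v+2\varepsilon)\frac{e^{\gamma\tau}}{2\gamma},
$$
and $\varepsilon$ was arbitrary. ∎

In Example 1, this gives $r^*(\tau)\sim\frac12e^{\tau\sqrt\kappa/2}$.

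**Corollary 7.** *As $r\to\infty$, the supremum of the delays that admit a scalable homogeneous controller of range $r$ is*
$$
\frac1\gamma\log\frac{2\gamma r}{v}+o(1).
$$

*Proof.* The function $r^*$ is nondecreasing, because a controller can add delay of its own. Now invert Theorem 6. ∎

Thus, doubling the height of a large interaction volume adds only about $(\log2)/\gamma$ to the tolerable delay.

The lower bound also constrains nonlinear laws, including learned ones such as that of [1], whenever their first-order response about hover is given by (1) and (2). Suppose that $r<r^*(\tau)$. For any proposed gain $M_0$, there are a finite column, a time, and a disturbance $|w_i|\le1$ for which the linearized error exceeds $M_0$. Under the disturbance $\eta w$, the nonlinear error then exceeds $M_0\eta$ for all sufficiently small $\eta>0$.

## VI. Minimal Tracking Error

We now allow every finite range and determine the order of $\log M^*(\tau)$.

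### A. Lower Bound

**Theorem 8.** *There are $c,\tau_0>0$, independent of $r$ and $r'$, such that every homogeneous controller satisfies $\log M\ge c\,e^{\gamma\tau/2}$ for $\tau\ge\tau_0$.*

*Proof.* Assume $M<\infty$, and replace $M$ by $\max\{M,e\}$. Fix $z_0\in Z$ and put
$$
\Lambda(s)=\log P(s,1)+\log Q(s,1)-\log P(s,z_0)-\log Q(s,1/z_0).
$$
By Lemma 3, $\Lambda$ is analytic on $\mathbb C_+$ and $S(s,z_0)=e^{\Lambda(s)}S(s,1)$. On $[0,\tau)$, its kernel $\nu$ equals
$$
\ell(t,z_0)-\ell(t,1)=\frac{e^{\lambda_1(z_0)t}+e^{\lambda_2(z_0)t}-2}{t}. \tag{10}
$$
Since $|S|\le M$, we have
$$
|\operatorname{Re}\Lambda(s)|\le V(s):=\log\frac{M}{|S(s,z_0)|}+\log\frac{M}{|S(s,1)|}.
$$
We bound $V$ on the real axis from below and from above.

*Step 1: $V$ is large.* The bound $|\operatorname{Im}\Lambda|\le\pi(r+r')$ and the Schwarz–Pick lemma show that $\Lambda$ grows at most logarithmically on each closed half-plane inside $\mathbb C_+$. Apply the Paley–Wiener theorem to $\Lambda/(s+1)^2$. It follows that $e^{-t/\tau}\nu$ is a tempered distribution supported in $[0,\infty)$, with Fourier transform $\Lambda(1/\tau+\mathrm i\omega)$.

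The conjugate function is the transform of a distribution supported in $(-\infty,0]$. Therefore, for $\varphi\in C_c^\infty(0,\tau)$ and $\tilde\varphi(\omega)=\int\varphi(t) e^{\mathrm i\omega t}dt$,
$$
\int e^{-t/\tau}\varphi\,d\nu=\frac1\pi\int\operatorname{Re}\Lambda(1/\tau+\mathrm i\omega)\,\tilde\varphi(\omega)\,d\omega .
$$
Take $\varphi(t)=\varphi_0(t-\tau)e^{-\mathrm it\operatorname{Im}\lambda(z_0)}$, where $\varphi_0\in C_c^\infty(-1,0)$ is fixed, nonnegative, and has integral one. By (10), the left side has modulus at least $ce^{\gamma\tau}/\tau$ for large $\tau$. Also $|\tilde\varphi(\omega)|\le C/(1+\omega^2)$. Hence, for every real $\sigma\ge2$,
$$
\frac{c\,e^{\gamma\tau}}\tau\le\int\frac{V(1/\tau+\mathrm i\omega)}{1+\omega^2}\,d\omega\le\pi\sigma V(\sigma). \tag{11}
$$
The last step is the Poisson–Jensen inequality on $\operatorname{Re}s>1/\tau$ for the bounded function $S(s,z_0)S(s,1)/M^2$. We also used $b/(b^2+\omega^2)\ge1/(b(1+\omega^2))$ for $b=\sigma-1/\tau\ge1$.

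*Step 2: $V$ is small far to the right.* Take
$$
\sigma=2\gamma+2+\frac{2\log M}\tau .
$$
For $|z|=1$, the kernel of $1/a$ is bounded by $te^{\gamma t}\le e^{(\gamma+1)t}$. Since $S\equiv1/a$ and $\|S\|_0\le M$,
$$
\Big|S(\sigma,z)-\frac1{a(\sigma,z)}\Big|\le Me^{-\sigma\tau}+\int_\tau^\infty e^{(\gamma+1-\sigma)t}\,dt\le2e^{-\sigma\tau/2}.
$$
We have $|a(\sigma,z)|\le C\sigma^2$, and $\sigma^2e^{-\sigma\tau/2}\to0$ uniformly for $\sigma\ge2$. Thus $|S(\sigma,z)|\ge c/\sigma^2$ for large $\tau$, and so $V(\sigma)\le C\log M$.

Substituting into (11) gives $e^{\gamma\tau}\le C(\tau+\log M)\log M$. Therefore $\log M\ge ce^{\gamma\tau/2}-\tau$, which proves the claim after decreasing $c$. ∎

### B. A Matching Controller

The construction multiplies the response by a filter $D\equiv1$ that does not depend on $z$. The filter is small at the frequencies where the rest of the response is large.

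For $X\in\mathcal A$, let $[X]$ be obtained by restricting its kernels to $[0,\tau)$. Then
$$
[X]\equiv X,\qquad \|[X]\|_0\le e^{\sigma\tau}\|X\|_\sigma . \tag{12}
$$

**Theorem 9.** *For large $\tau$, a homogeneous controller with $r'=0$ and $r=O(e^{\gamma\tau})$ achieves $\log M=O(e^{\gamma\tau/2})$. Consequently, $\log M^*(\tau)=\Theta(e^{\gamma\tau/2})$.*

*Proof.* Fix a smooth function $\psi_0$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Let $L(s,z)$ be the Laplace transform of $k(t,z)=\psi_0(t-\tau)\ell(t,z)$. Then $e^{-L}\equiv A$. Two integrations by parts give
$$
L=\frac{k(0,z)}{s+1}+\frac{(\partial_t+1)k(0,z)+\int_0^\infty e^{-st}(\partial_t+1)^2k\,dt}{(s+1)^2}.
$$

Let $\operatorname{Re}s\ge-1/\tau$ and $|z|\le e^{1/\tau}$. Lemma 1 gives $\alpha(z)\le\gamma+(v+1)/\tau$, so the second numerator is $O(e^{\gamma\tau}/\tau)$ by (5). Also $|s+1|^{-2}\le2\operatorname{Re}\frac1{s+1}\le4$. With $B=C_1e^{\gamma\tau}/\tau$ for a suitable constant $C_1$, we obtain
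$$
|L(s,z)|\le C+B\operatorname{Re}\frac1{s+1}\le3B. \tag{13}
$$

Let $R$ be the Taylor polynomial in $z$ of $e^{-L}$ of degree $r=\lceil14\tau B\rceil$. Then $R\equiv A$. On the region
$$
\Omega=\{\operatorname{Re}s\ge-1/\tau,\ |z|\le e^{1/(2\tau)}\},
$$
Cauchy's estimate gives
$$
|R-e^{-L}|\le e^{3B}\sum_{j>r}e^{-j/(2\tau)}\le2\tau e^{-4B}\le\tfrac12|e^{-L}|. \tag{14}
$$

Next, define
$$
D=e^{-B/(s+1)}\,\big[e^{B/(s+1)}\big]\equiv1 .
$$
The kernel of $e^{B/(s+1)}-1$ is $e^{-t}\sum_{j\ge1}B^jt^{j-1}/(j!(j-1)!)$. Therefore, on $\Omega$,
$$
\big|\big[e^{B/(s+1)}\big]\big|\le\sum_{j\ge0}\frac{(B\tau)^j}{(j!)^2}\le e^{2\sqrt{B\tau}}. \tag{15}
$$

The element $F=R/D$ of $\mathcal A$ has real kernels and degree at most $r$, and $F\equiv A$. It defines a controller with response $S=D/((s+1)^2R)$. By (13)–(15), $S$ is analytic on $\Omega$ and
$$
|S|\le \frac{Ce^{2\sqrt{B\tau}}}{|s+1|^2}.
$$
Invert the Laplace transform on $\operatorname{Re}s=-1/\tau$, and apply Cauchy's estimate in $z$. The $j$-th kernel of $S$ is then bounded by $Ce^{2\sqrt{B\tau}}e^{-t/\tau}e^{-j/(2\tau)}$. Lemma 2 gives $M\le C\tau^2e^{2\sqrt{B\tau}}$, and $B\tau=C_1e^{\gamma\tau}$. ∎

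## VII. Heterogeneous Controllers

We now let each robot use one of two controllers of the form (2). The robots remain physically identical, and $M$ is still defined by (3).

**Theorem 10.** *Let $q=1$, $\kappa_1=\kappa>0$, and $\beta_1=\beta\ge0$. For every $\tau>0$, there are two controllers with $r=1$ and $r'=0$, and an integer $p\le C(1+\tau)$, with the following property. If every $p$-th robot uses the second controller and all others use the first, then*
$$
\log M\le C(1+\tau)\log(2+\tau).
$$

*Proof.* Put $a_0=s^2+\beta s+\kappa$, $G=(\beta s+\kappa)/a_0$, and $Y=[(s+1)^2/a_0]$. By (12), $\|Y\|_0\le e^{C(1+\tau)}$. Any $H(s)\in\mathcal A_0$ with a real kernel and $H\equiv G$ defines a controller of range one, through $F=(1-Hz)/Y\equiv A$. A robot using this controller obeys
$$
y_i=Hy_{i-1}+Yw_i. \tag{16}
$$

For a parameter $\rho\ge1$, let $G_0=\beta/(s+\rho)$ if $\beta>0$, and $G_0=\kappa/(s+\rho)^2$ otherwise. Then $\|G_0\|_0\le C/\rho$.

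The function $J=G/G_0$ is a product of two factors $(s-\xi)/(s-\eta)$ with $\operatorname{Re}\xi\le0$, $\operatorname{Re}\eta\le0$, and $|\xi-\eta|\le C\rho$. Each factor has $\|\cdot\|_\rho$-norm at most $1+|\xi-\eta|/\rho$. Thus $1\le\|J\|_\rho\le C$ uniformly in $\rho$. Fix $\rho$, independently of $\tau$, so that $\|G_0\|_0\|J\|_\rho\le1/2$.

The logarithm of each factor has kernel $(e^{\eta t}-e^{\xi t})/t$, which is bounded by $C/(1+t)$. Hence $K=[\log J]$ satisfies $\|K\|_0\le C\log(2+\tau)$. Set $p=1+\lceil\rho\tau/\log2\rceil$ and
$$
H_1=G_0e^K,\qquad H_2=G_0e^{-(p-1)K}[J^p].
$$
Both belong to $\mathcal A_0$ and have real kernels. Both are congruent to $G$, because $e^K\equiv J$.

Across any $p$ consecutive robots, the transfer functions in (16) multiply to $H_2H_1^{p-1}=G_0^p[J^p]$. By (12),
$$
\|G_0^p[J^p]\|_0\le e^{\rho\tau}\big(\|G_0\|_0\|J\|_\rho\big)^p\le\tfrac12 .
$$
A product across fewer than $p$ robots contains $H_2$ at most once. Its norm is at most
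$$
W=e^{2p\|K\|_0}e^{\rho\tau}\|J\|_\rho^p .
$$
Iterating (16) and summing over blocks of length $p$ gives $|y_i(t)|\le2pW\|Y\|_0$ whenever $|w_i|\le1$. The same bound holds for $x_i$, because $\|(s+1)^{-2}\|_0=1$. Taking logarithms proves the theorem. ∎

## VIII. Conclusion

We have determined the limits of identical, communication-free LTI control for a linearized downwash-coupled column under Assumption 1. For long delays, the minimal sensing range is asymptotic to $\frac v{2\gamma}e^{\gamma\tau}$, and the best disturbance gain is $\exp(\Theta(e^{\gamma\tau/2}))$. Both limits hold with an exact interaction model, so better learning cannot remove them. For nearest-neighbor coupling with positive stiffness, a second controller type reduces the range to one and the gain to $\exp(O(\tau\log\tau))$.

These results do not contradict the theorems or experiments of [1]. That paper reports a downwash of 9 g on a 34 g vehicle at a distance of 30 cm. If the force changes by about its own size over that distance, then $\kappa\approx9\,\mathrm s^{-2}$. Example 2 then rules out range one beyond a delay of roughly 0.7 s, far above the reported delays. The limits become relevant as the coupling stiffens or the latency grows.

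Our constructions use the exact model and infinite-dimensional filters, and we make no claim about their practical robustness. The lower bounds do not cover time-varying controllers, nonlinear controllers without a linearization, or robots that share internal states. The leading constant of $\log M^*(\tau)$ and the optimal gain with two types remain open.
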